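# Lower Bounds for Normalisation-Free Stein Tests of Goodness-of-fit for Time-to-Event Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Stein tests see a model only through its score, so they never compute its normalising constant. The Stein tests available for right-censored data lack this property: they need either the hazard of the model or the censoring distribution. We show that in general no other construction can recover it, and we find the exact order of the loss. For a single population, we determine the minimax separation of tests that evaluate the score at the $n$ observations and at $q$ further points. If $q=o(n)$, the rate $n^{-1/2}$ is attainable exactly when the classical Kaplan–Meier integrability condition holds. Under exponential censoring it is lost once half of the sample is censored. With covariates, even light censoring is enough. Suppose that the covariates lie on a $d$-dimensional grid, the model has smoothness $\beta$ in them, and the censoring hazards are at most $\rho$. A test that normalises $q$ conditional densities can then detect a hazard ratio $1+\epsilon$ if and only if $|\epsilon|\gtrsim n^{-1/2}+\rho\,n^{-\beta/d}(1+q)^{-1/2}$.

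## 1 Introduction

Times to events such as death or mechanical failure are often right-censored: for some subjects we learn only that the event had not occurred when they left the study. A censored subject contributes a tail probability to the likelihood. If the model is an unnormalised density, this probability has to be obtained by integration, and in a regression model each subject has its own integral.

For uncensored data, Stein's method removes integration from goodness-of-fit testing. The kernel Stein discrepancy (KSD) uses only the derivative of the log-density at the observations [Gorham and Mackey, 2015; Chwialkowski et al., 2016; Liu et al., 2016]. The same holds for conditional models [Jitkrittum et al., 2020; Matteucci and Kalinke, 2026]. Fernández et al. [2020] extended KSD tests to censored data; see also Xu [2022]. Their first operator uses the score together with the censoring distribution, and they set it aside because the latter would require a Kaplan–Meier estimate. Their other operators avoid the censoring distribution but use the hazard of the model, which involves the tail integral of its density. The recent kernel tests of Escanciano and de Uña-Álvarez [2026] also take expectations under the normalised model. The natural improvement would be a test that is equally powerful and needs only the score.

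Existing lower bounds for KSDs concern uncensored data and do not restrict access to the model [Hagrass et al., 2024; Cribeiro-Ramallo et al., 2025]. In particular, the known lower bound for estimating a KSD is $n^{-1/2}$, a rate that the hazard-based statistics already attain. These bounds therefore cannot tell whether the hazard is needed.

We prove that the improvement is impossible in general, and we quantify how much of it is possible. Our lower bounds hold for all tests with a given access to the model, whether or not they use kernels or Stein operators. Each is matched up to constants by an explicit test. These tests serve to show sharpness, and we have not tuned them for practical use.

Section 2 gives the background. Section 3 treats the setting of Fernández et al. [2020], with their martingale KSD as the measure of separation. With 70% exponential censoring, one of the levels in their experiments, the hazard gives the rate $n^{-1/2}$, while the best rate from the score at the observations is $n^{-0.3}$. Section 4 treats regression models, to which they apply their tests on real data. There the budget of normalisations needed for the rate $n^{-1/2}$ has order $\rho^2n^{1-2\beta/d}$. We also give an example in which every subject's hazard is wrong by the same fixed factor, yet everything a score-only test sees has exactly the law it has under a mixture of correct models. All proofs are in Appendix A.

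## 2 Background

**Censored Data.** Subject $i$ has a survival time $X_i$ and an independent censoring time $C_i$, and different subjects are independent. We observe $T_i=\min\{X_i,C_i\}$ and $\Delta_i=\mathbb 1\{X_i\le C_i\}$. For a density $f$ on $\mathbb R_+$ we write $S$ for the survival function, $\lambda=f/S$ for the hazard, $\mu=1/\lambda$, and $s=(\log f)'$ for the score. Then

$$s=\frac{\lambda'}{\lambda}-\lambda,\qquad \mu(t)=\int_t^\infty\exp\Big(\int_t^v s\Big)dv. \tag{2.1}$$

The subscripts $X$ and $0$ refer to the true law and to the model. We put $S_C(t)=\mathbb P(C\ge t)$ and $S_T=S_XS_C$. The uncensored times have sub-density $f_XS_C$.

**Stein Operators.** For $\omega(0)=0$, three of the operators of Fernández et al. [2020] can be written, using (2.1), as

$$\mathcal T_0\omega=\delta\{\omega'+(s_0-\lambda_C)\omega\},\qquad \mathcal T_0^{(s)}\omega=\delta(\omega'+s_0\omega)-(1-\delta)\lambda_0\omega,\qquad \mathcal T_0^{(m)}\omega=\delta\mu_0\omega'-\omega .$$

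The survival operator $\mathcal T_0^{(s)}$ needs the hazard at the censored times, and the martingale operator $\mathcal T_0^{(m)}$ needs it at the uncensored times.

**Kernel Stein Discrepancy.** Let $\phi=\omega'$ range over the unit ball of a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$ (called $K^\star$ by Fernández et al.). Put $\xi_\mu(t,\delta)=\delta\mu(t)K(t,\cdot)-\int_0^tK(x,\cdot)\,dx$. The martingale KSD is

$$D(f_X\|f_0)=\big\|\mathbb E\,\xi_{\mu_0}(T,\Delta)\big\|_{\mathcal H}=\sup_{\|\phi\|_{\mathcal H}\le1}\int_0^\infty\phi\,(\mu_0-\mu_X)f_XS_C\,dt. \tag{2.2}$$

**Models.** Fix $B>0$. Let $\mathcal F$ be the class of densities

$$f(t)=e^{-t+U(t)},\qquad U\in C^1(\mathbb R_+),\quad |U|\le B,\quad |U'|\le B .$$

These are bounded tilts of the exponential density $f_*(t)=e^{-t}$, and their hazards lie in $[e^{-2B},e^{2B}]$. Thus our lower bounds do not rely on heavy tails or unbounded scores.

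We fix an error probability $\alpha\in(0,1/2)$. Tests may be randomised. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the quantities listed in the relevant theorem.

## 3 Score-Only Tests for a Single Population

In this section the subjects are identically distributed.

**Definition 1.** A *score-only test with budget $q$* receives $(T_i,\Delta_i,s_0(T_i))_{i\le n}$ and may evaluate $s_0$ at $q$ further, adaptively chosen points. It *separates at $\varepsilon$* if, for all $f_0,f_X\in\mathcal F$, it rejects with probability at most $\alpha$ when $f_X=f_0$, and with probability at least $1-\alpha$ when $D(f_X\|f_0)\ge\varepsilon$. For a given $S_C$, let $\varepsilon_{n,q}$ be the infimum of the $\varepsilon$ at which some such test separates.

### 3.1 Theoretical Analysis

**Technical Conditions**

**a) Kernel condition:** $K$ is continuous, $K(t,t)\le1$, and $\mathcal H$ is dense in $C_0(\mathbb R_+)$. Up to scaling, this is part of Condition a) of Fernández et al. [2020].

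**b) Censoring condition:** $0<\mathbb E C<\infty$.

Under a), $\mathbb E\|\xi_{\mu_0}(T,\Delta)\|^2\lesssim1$ uniformly over $\mathcal F$. Hence the empirical martingale KSD, which uses $\lambda_0(T_i)$ in place of $s_0(T_i)$, has mean absolute error $O(n^{-1/2})$. Thresholding it separates at that rate for every censoring distribution. The next theorem gives the corresponding rate for the score.

**Theorem 2.** *Assume a) and b). For $n\ge3$ and $0\le q\le n$,*

$$\varepsilon_{n,q}\asymp r_{n,q}:=\left(\int_0^\infty\frac{e^{-2t}}{1+q+ne^{-t}S_C(t)}\,dt\right)^{1/2},$$

*with constants depending only on $\alpha$, $B$, $K$ and $S_C$. The lower bound holds for tests that know $S_C$. The upper bound is attained by a test that knows only an upper bound on $\mathbb EC$.*

**Corollary 3.** *Assume a) and b).*

*i) If $q=o(n)$, then $\varepsilon_{n,q}=O(n^{-1/2})$ if and only if $\int_0^\infty e^{-t}S_C(t)^{-1}dt<\infty$.*

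*ii) Let $C$ be exponential, and let $p\in(0,1)$ be the probability of censoring under $f_*$. Then*

$$\varepsilon_{n,q}\asymp n^{-1/2}\times\begin{cases}1,&p<1/2,\\[2pt] \sqrt{\log\big(2+\frac n{1+q}\big)},&p=1/2,\\[2pt] \big(\frac n{1+q}\big)^{p-1/2},&p>1/2.\end{cases}$$

For $f_X\in\mathcal F$, the condition in i) is equivalent to $\int dF_X/S_C<\infty$. This is the classical condition for root-$n$ behaviour of the Kaplan–Meier estimator on the whole line [Gill, 1983; Ying, 1989; Chen and Lo, 1997]. So this limitation of the Kaplan–Meier estimator is shared by every score-only test. By ii), when $p\geq1/2$ it takes order $n$ further evaluations to remove it.

The proof of the lower bound uses rapidly varying scores, in the manner of the lower bounds for randomised quadrature of Bakhvalov [1959]. The polynomial loss at $q=0$ does not depend on this roughness.

**Proposition 4.** *In the setting of Corollary 3 ii), suppose that a test receives the data and the whole of $s_0$ on $[0,\max_iT_i+1]$. It cannot separate below a constant multiple of $n^{-(1-p)}$. This already holds for models whose score is $-1$, or $-1$ plus a translate of one fixed $C^\infty$ function with compact support.*

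### 3.2 A Matching Test

We reconstruct $\mu_0$ from a Riemann sum with random nodes, a device studied by Yakowitz et al. [1978], and insert it in the martingale KSD. Let $\gamma=\alpha/8$, and take three disjoint parts of the sample, each of size $n'=\lfloor n/3\rfloor$.

**1)** Let $Y(t)$ count the subjects of the first part with $T_i\ge t$. Let $\tau$ be the $(q+1)$-th largest time in that part, or $\tau=0$ if $q\ge n'$. Put
$$\hat r^2=\int_0^\infty \frac{e^{-2t}}{1+q+Y(t)}\,dt.$$

**2)** Draw $M\sim\mathrm{Poisson}(\gamma n')$. The nodes in $(0,\tau]$ are the uncensored times in that interval among the first $M$ subjects of the second part. The nodes in $(\tau,\infty)$ form an independent Poisson process of intensity $\gamma(1+q)e^{-(t-\tau)/4}$. If $M>n'$, or if there are more than $q$ nodes beyond $\tau$, stop and accept.

**3)** Let $\hat u(t)$ be the value of $s_0+1$ at the last node in $(0,t]$, or $0$ if there is none. Put
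$$\hat\mu(t)=\int_t^\infty e^{t-v}\exp\Big(\min\Big\{\int_t^v\hat u,\ 2B+1\Big\}\Big)dv.$$

**4)** Let $\hat D$ be the norm of the average of $\xi_{\hat\mu}(T_i,\Delta_i)$ over the third part. Reject if $\hat D>A\hat r$, where $A$ is a large constant.

## 4 Score-Only Tests with Covariates

In a single population, one normalisation settles the matter. We now consider a model $f_0(t\mid z)$ with one normalising constant for each covariate value, and we count how many of them a test must compute. Let $n=N^d$, and let the covariates $z_1,\dots,z_n$ be the points of the grid $\{1/N,\dots,1\}^d$. We consider the simplest alternative in survival analysis, a constant hazard ratio:

$$\lambda_X(t\mid z)=(1+\epsilon)\lambda_0(t\mid z),\qquad|\epsilon|\le1/2. \tag{4.1}$$

A lower bound for (4.1) applies to every omnibus test. Our upper bound concerns (4.1) only.

**Definition 5.** A *test with $q$ normalisations* receives the data and, for every $i$, the score $s_0(\cdot\mid z_i)$ on $[T_i-1,T_i+1]\cap\mathbb R_+$. It may also request the entire normalised density $f_0(\cdot\mid z)$ at $q$ adaptively chosen values of $z$. It *separates at $\varepsilon$* if, for all models and censoring laws satisfying c) and d) below, it rejects with probability at most $\alpha$ when $\epsilon=0$, and with probability at least $1-\alpha$ when $\varepsilon\le|\epsilon|\le1/2$. Let $\varepsilon^{\rm cov}_{n,q}$ be the infimum of the $\varepsilon$ at which some such test separates.

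### 4.1 Theoretical Analysis

**Technical Conditions.** Fix $\beta\ge0$ and $\rho\in[0,1]$, and put $k=\lceil\beta\rceil$.

**c) Model condition:** $f_0(\cdot\mid z)\in\mathcal F$ for all $z\in[0,1]^d$. If $\beta>0$, then for each $t$ the partial derivatives of $z\mapsto\lambda_0(t\mid z)$ of orders $1,\dots,k-1$ are bounded by $B$. Those of order $k-1$ are Hölder with exponent $\beta-k+1$ and constant $B$.

**d) Censoring condition:** each $C_i$ takes values in $(0,\infty]$ and has an unknown hazard function with values in $[0,\rho]$. This function may depend on $z_i$ arbitrarily.

Take a nonzero $C^1$ function $\omega\ge0$ with compact support in $(0,\infty)$. Under (4.1), integration by parts gives
$$\mathbb E\,\mathcal T_0\omega=\epsilon\,\mathbb E[\Delta(\omega\lambda_0)(T)],\qquad \mathbb E\,\mathcal T_0^{(s)}\omega=\epsilon\,\mathbb E[(\omega\lambda_0)(T)].$$
So the operators of Fernández et al. [2020] reach the rate $n^{-1/2}$ in two ways: with no normalisation if the censoring is known, and with one normalisation per censored subject if it is not. The next theorem shows how far the second count can be reduced.

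**Theorem 6.** *For all $N\ge2$, $q\ge0$ and $\rho\in[0,1]$,*

$$\varepsilon^{\rm cov}_{n,q}\asymp\frac1{\sqrt n}+\frac{\rho\,n^{-\beta/d}}{\sqrt{1+q}},$$

*with constants depending only on $\alpha$, $B$, $\beta$ and $d$.*

**Corollary 7.** *i) The rate $n^{-1/2}$ is attainable if and only if $1+q\gtrsim\rho^2n^{1-2\beta/d}$. For fixed $\rho>0$, it is attainable without normalisation if and only if $\beta\ge d/2$.*

*ii) Let $\beta=q=0$ and $\rho>0$. There is an $\epsilon\asymp\rho$, not depending on $n$, with the following property. For every test of level $\alpha$, there is a model for which the power against the hazard ratio $1+\epsilon$ is at most $\alpha$, even though all subjects are censored at the same constant rate $\rho/2$.*

The lower bound uses a smooth periodic score in which every local pattern occurs at two phases with different hazards. Censoring can move mass between such phases without changing what the test sees, and we make this movement cancel the factor $1+\epsilon$ exactly. Hiding a correlation between the missingness mechanism and the outcome model goes back to Robins and Ritov [1997]; see also Robins et al. [2009]. In those works the outcome model is unknown. Here the test can inspect the model around every observation, and the construction must reproduce that information too.

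### 4.2 A Matching Test

We pass the weight of each censored subject to neighbours who are still at risk. This is the redistribution algorithm of Efron [1967], used with covariate information by Malani [1995]. We use signed interpolation weights, and we spend the normalisations on estimating the interpolation error.

Fix a small constant $t_0\le1$, chosen in Lemma 11, and a nonzero $C^1$ function $\omega\ge0$ supported in $(0,t_0)$. Write $\lambda_i=\lambda_0(\cdot\mid z_i)$ and $\psi_i=\omega'+s_0(\cdot\mid z_i)\omega$. Split the grid into lines parallel to the first axis, and number the subjects on each line $1,\dots,N$. Comparisons and differences of indices always refer to a single line. Let $\mathcal J$ be the set of all subjects with number at most $N/2$. Let $\mathcal C$ be the set of all subjects censored by time $t_0$.

**1)** The *heirs* of $i\in\mathcal C$ are the first $k$ subjects $j>i$ with $T_j>T_i$. If there are fewer than $k$ such subjects, $i$ has no heirs. For an heir $j$ put $a_{ij}=\prod_l(i-l)/(j-l)$, where $l$ runs over the other heirs. All remaining $a_{ij}$ are zero. Define
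$$W_j=\mathbb 1\{j\in\mathcal J\}+\sum_{i<j}W_ia_{ij}.$$

**2)** For a family of functions $g=(g_i)$, put $R_i(g)=g_i(T_i)-\sum_ja_{ij}g_j(T_i)$. Let $Q=n^{-1}\sum_{i\in\mathcal C}W_iR_i(\omega\lambda)$. Each summand costs at most $k+1$ normalisations.

**3)** Draw $q'=\lfloor q/(k+1)\rfloor$ subjects uniformly from $\mathcal C$, with replacement. Let $\hat Q$ be $|\mathcal C|/n$ times the average of their values $W_iR_i(\omega\lambda)$. Put $\hat Q=0$ if $q'=0$ or $\mathcal C=\emptyset$.

**4)** Reject if $\big|n^{-1}\sum_iW_i\Delta_i\psi_i(T_i)-\hat Q\big|$ exceeds a large constant times the rate in Theorem 6.

# Appendix

## A Proofs and Derivations

Throughout, $\chi$ is a fixed $C^\infty$ function supported in $(0,1)$, with $0\le\chi\le2$ and $\int\chi=1$. The standard facts (K1)–(K3) are stated in Appendix B.

### A.1 Proofs of Section 3: Score-Only Tests for a Single Population

In this subsection $\kappa=B/2$.

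**Lemma 8.** *Let $b\ge0$ with $\int b\le1$, and let $f_b\propto\exp(-t+\kappa\int_0^tb)$. Put $J(t)=\int_t^\infty e^{-x}b(x)\,dx$, and suppose that $J(1)\ge e^{-2}J(0)$. Then $|\log f_b(t)+t|\le B/2$ and $D(f_*\|f_b)\gtrsim J(0)$.*

*Proof.* The normalising constant lies in $[1,e^\kappa]$, which gives the first claim. By (2.1) and Fubini's theorem,
$$g(t):=e^{-t}(\mu_b(t)-1)=\int_t^\infty e^{-v}\big(e^{\kappa\int_t^vb}-1\big)dv\in[\kappa J(t),\,\kappa e^\kappa J(t)].$$
By a), for any $\delta>0$ there is a $\phi\in\mathcal H$ uniformly within $\delta$ of $(1-t)_+$. Since $J$ is nonincreasing,
$$\int\phi gS_C\ge\kappa J(0)\Big(e^{-2}\int_0^1(1-t)S_C(t)\,dt-\delta e^\kappa\,\mathbb EC\Big).$$
By b), the bracket is positive for a small $\delta$ that does not depend on the function $b$. Now apply (2.2). ∎

#### A.1.1 Proof of Theorem 2: lower bound

Write $r=r_{n,q}$ and $m(t)=1+q+ne^{-t}S_C(t)$, which is nonincreasing. Fix $0<\eta\le1/5$ with $\sqrt2\eta<1-2\alpha$, and put
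$$b(t)=\frac{\eta e^{-t}}{r\,m(t)}.$$

**Properties of $b$.** Since $r^2\ge\int_t^\infty e^{-2x}m(x)^{-1}dx\ge e^{-2t}/(2m(t))$, we have
$$b(t)^2\le2\eta^2/m(t). \tag{A.1}$$

Let $t_*=\sup\{t:ne^{-t}S_C(t)\ge1+q\}$, with $t_*=0$ if the set is empty. For $t<t_*$ we have $m(t)\ge e^{t_*-t}$, so (A.1) gives $\int_0^{t_*}b\le2\sqrt2\eta$. For $t>t_*$ we have $1+q\le m(t)\le2(1+q)$. Hence $r^2\ge e^{-2t_*}/(4(1+q))$ and $\int_{t_*}^\infty b\le2\eta$. Together these give $\int b\le1$.

In Lemma 8, $J(0)=\eta r$, and $J(1)\ge e^{-2}J(0)$ because $m$ is nonincreasing. Therefore
$$D(f_*\|f_b)\gtrsim r. \tag{A.2}$$

Now let $T$ be an observed time under $f_X=f_*$, so that $m=1+q+nS_T$. Take the uniform variable $V$ of (K2). Then $m(T)\ge1+q+nV$, and $T<x$ implies $V\ge S_T(x)$. Thus
$$n\,\mathbb E\frac{\mathbb 1\{T<x\}}{m(T)^2}\le\int_{S_T(x)}^1\frac{n\,dv}{(1+q+nv)^2}\le\frac1{m(x)}.$$
Writing $e^{-2T}=\int2e^{-2x}\mathbb 1\{T<x\}dx$, we obtain
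$$n\,\mathbb E\,b(T)^2\le2\eta^2. \tag{A.3}$$

**Two priors.** For $h>0$ and integers $0\le j<h^{-3/2}$, let $I_j=[jh,(j+1)h)$ and $b_j=\inf_{I_j}b$. Given signs $\sigma_j\in\{-1,1\}$, put
$$u_\sigma(t)=\kappa\sum_j\sigma_j\chi(t/h-j),\qquad f_\sigma\propto\exp\Big(-t+\int_0^tu_\sigma\Big).$$
Then $|u_\sigma|\le B$. The signs are independent, with mean $0$ under the first prior and mean $b_j$ under the second.

Keep $n$ and $q$ fixed and let $h\to0$. The function $b$ is integrable and continuous almost everywhere, so $\sum_jb_j\mathbb 1_{I_j}\to b$ in $L^1$. Also $\sum_j\operatorname{Var}(h\sigma_j)\to0$. By Kolmogorov's maximal inequality, $\int_0^tu_\sigma$ converges uniformly in $t$, in probability. The limit is $0$ under the first prior and $\kappa\int_0^tb$ under the second.

Hence $\log f_\sigma$ and $\mu_\sigma$ converge uniformly, in probability, to those of $f_*$ and of $f_b$ respectively. In both cases $f_\sigma\in\mathcal F$ with probability tending to one. Under the second prior, $D(f_*\|f_\sigma)\to D(f_*\|f_b)$ in probability.

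**Comparison.** Let $P_0$ and $P_1$ be the laws of everything the test sees when $f_X=f_*$ and the model $f_0=f_\sigma$ is drawn from the first or the second prior. The data have the same law in both cases and are independent of the signs. An evaluation at $t\in I_j$ reveals at most $\sigma_j$, and the $\chi^2$-divergence between its two laws is $b_j^2\le b(t)^2$. By (K1), (A.1) and (A.3),
$$\mathrm{KL}(P_1\|P_0)\le n\,\mathbb E\,b(T)^2+q\sup b^2\le4\eta^2.$$
So $\mathrm{TV}(P_0,P_1)\le\sqrt2\eta<1-2\alpha$.

Suppose that a test separates at some $\varepsilon<D(f_*\|f_b)$. It then rejects under $P_1$ with probability at least $1-\alpha-o(1)$. Under the first prior, replacing $f_X=f_*$ by $f_X=f_\sigma$ changes the law of what the test sees by at most $n\,\mathbb E\,\mathrm{TV}(f_\sigma,f_*)=o(1)$ in total variation. So the test rejects under $P_0$ with probability at most $\alpha+o(1)$. This is a contradiction, and (A.2) finishes the proof. ∎

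#### A.1.2 Proof of Theorem 2: upper bound

By Markov's inequality, step 2 stops with probability at most $5\gamma$. We may therefore analyse the procedure with an unlimited second part and no stopping, and add $5\gamma$ to its errors.

Let $\mathcal E$ be the event that $Y(t)\le n'S_T(t)/\gamma$ for all $t$. By (K2), $\mathbb P(\mathcal E)\ge1-\gamma$. Until the last paragraph we condition on the first part and assume $\mathcal E$.

**The nodes.** They form a Poisson process with intensity
$$\nu(t)=\gamma n'f_X(t)S_C(t)\quad(0<t\le\tau),\qquad\nu(t)=\gamma(1+q)e^{-(t-\tau)/4}\quad(t>\tau).$$
On $(0,\tau]$ we have $Y\ge1+q$, so $\mathcal E$ gives $\nu\gtrsim1+q+Y$. Beyond $\tau$ we have $Y\le q$, so $\hat r^2\ge e^{-2\tau}/(4(1+q))$. We claim that
$$\nu(x)\gtrsim e^{(v-x)/4}\nu(v)\quad(0<x\le v),\qquad\int_0^v\frac{dx}{\nu(x)}+\int_{(0,v]}|d(1/\nu)|\lesssim\frac1{\nu(v)}, \tag{A.4}$$
$$\int_0^\infty\frac{e^{-2v}}{\nu(v)}dv\lesssim\hat r^2,\qquad\int_0^\infty e^{-v}\Big(\frac1{\nu(v)}+\frac1{\nu(v)^2}\Big)dv\lesssim\hat r. \tag{A.5}$$

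The first bound in (A.4) holds on each side of $\tau$ by the definition of $\nu$, and across $\tau$ because $\nu(\tau)\gtrsim1+q$. It implies the bound on $\int_0^v1/\nu$. For the variation, write $1/\nu=e^{-U_X}w$ on $(0,\tau]$, where $w(t)=e^t/(\gamma n'S_C(t))$ is increasing. For $v\le\tau$, the variation on $(0,v]$ is then $\lesssim w(v)+\int_0^vw\lesssim1/\nu(v)$. The jump at $\tau$ is $\lesssim1/(1+q)$, and $1/\nu$ increases afterwards. This proves (A.4).

The first bound in (A.5) follows by treating the two sides of $\tau$ separately. In the second, the part beyond $\tau$ is $\lesssim e^{-\tau}/(1+q)\lesssim\hat r$. On $(0,\tau]$ we have $\nu\gtrsim1$. By Cauchy–Schwarz and (A.4), that part is $\lesssim\hat r(\int_0^\tau1/\nu)^{1/2}\lesssim\hat r$.

**The Riemann sum.** Let $u=s_0+1$, so that $|u|,|\hat u|\le B$. The mean of $\hat u(t)$ is
$$\bar u(t)=\int_0^tu(x)\nu(x)e^{-\int_x^t\nu}dx,$$
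and so $\bar u'=\nu(u-\bar u)$ almost everywhere. For $x<y$, the conditional mean of $\hat u(y)$ given the nodes up to $x$ is $e^{-\int_x^y\nu}\hat u(x)$ plus a constant. Hence
$$0\le\operatorname{Cov}(\hat u(x),\hat u(y))\le B^2e^{-\int_x^y\nu}. \tag{A.6}$$

For $0<t<v$ put $Z(t,v)=\int_t^v(\hat u-u)$. Then $\mathbb EZ(t,v)=-\int_t^v\bar u'/\nu$. We integrate by parts and use (A.4) for the mean. For the variance we use (A.6) and $\int_x^y\nu\gtrsim(y-x)\nu(y)$. This gives
$$|\mathbb EZ(t,v)|\lesssim\frac1{\nu(v)},\qquad\operatorname{Var}Z(t,v)\lesssim\int_0^v\frac{dy}{\nu(y)}\lesssim\frac1{\nu(v)}. \tag{A.7}$$

**The reconstruction.** For $|x|\le2B$ and all real $z$, we have $|e^{\min\{x+z,\,2B+1\}}-e^x-e^xz|\lesssim z^2$. Since $|\int_t^vu|\le2B$, it follows that
$$|\hat\mu(t)-\mu_0(t)|\lesssim e^t|L(t)|+e^t\int_t^\infty e^{-v}Z(t,v)^2dv,$$
where
$$L(t)=\int_t^\infty f_0(v)Z(t,v)\,dv=\int_t^\infty S_0(x)(\hat u-u)(x)\,dx.$$
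By (A.5) and (A.7), both $|\mathbb EL(t)|$ and $\mathbb E\int_t^\infty e^{-v}Z(t,v)^2dv$ are $\lesssim\hat r$.

By (A.4), there is a constant $c>0$ such that $\int_x^{x+y}\nu\ge c\min\{y,1\}\nu(x+1)$. Also $\int_0^\infty e^{-y-a\min\{y,1\}}dy\le2/a$ for $a>0$. So (A.6) and (A.5) give
$$\operatorname{Var}L(t)\lesssim\int_0^\infty e^{-2x}\int_0^\infty e^{-y-\int_x^{x+y}\nu}dy\,dx\lesssim\int_0^\infty\frac{e^{-2x}}{\nu(x+1)}dx\lesssim\hat r^2.$$
We conclude that $\mathbb E|\hat\mu(t)-\mu_0(t)|\lesssim e^t\hat r$.

**The test.** The function $\hat\mu$ is bounded by $e^{2B+1}$ and is independent of the third part. Moreover $\hat r^2\ge1/(6n)$, because $q\le n$. Therefore
$$\mathbb E|\hat D-D(f_X\|f_0)|\lesssim n^{-1/2}+\int\mathbb E|\hat\mu-\mu_0|\,f_XS_C\lesssim n^{-1/2}+\hat r\,\mathbb EC\lesssim\hat r.$$
For large $A$, it follows that $|\hat D-D|\le A\hat r$ with conditional probability at least $1-\gamma$.

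Now remove the conditioning. By (K3),
$$\mathbb E\frac1{1+q+Y(t)}\lesssim\frac1{1+q+ne^{-t}S_C(t)}.$$
So $\mathbb E\hat r^2\lesssim r_{n,q}^2$, and $\hat r\le A'r_{n,q}$ with probability at least $1-\gamma$ for some constant $A'$. The exceptional events have total probability at most $8\gamma=\alpha$. Outside them, the test accepts if $f_X=f_0$ and rejects if $D>2AA'r_{n,q}$. ∎

#### A.1.3 Proof of Corollary 3

Put $x=n/(1+q)\ge1/2$. Then
$$nr_{n,q}^2\asymp\int_0^\infty\min\{xe^{-2t},\,e^{-t}/S_C(t)\}\,dt.$$
Part i) follows by monotone convergence as $x\to\infty$. For ii), we have $S_C(t)=e^{-\theta t}$ with $p=\theta/(1+\theta)$. Split the integral at $t=(1-p)\max\{\log x,0\}$. It has order $1$, $\log(2+x)$ or $x^{2p-1}$, according as $\theta<1$, $\theta=1$ or $\theta>1$. ∎

#### A.1.4 Proof of Proposition 4

Fix $0<\eta<1-2\alpha$. Put $t_n=1+(1-p)\log(n/\eta)$ and $b=\chi(\cdot-t_n)$. In Lemma 8 we have $J(1)=J(0)\ge e^{-t_n-1}$. So $f_b\in\mathcal F$ and $D(f_*\|f_b)\gtrsim n^{-(1-p)}$. Under $f_X=f_*$,
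$$\mathbb P(\max_iT_i+1\ge t_n)\le ne^{-(t_n-1)/(1-p)}=\eta.$$
Outside this event the test receives the same input for the models $f_*$ and $f_b$. Its two rejection probabilities therefore differ by at most $\eta$. ∎

### A.2 Proofs of Section 4: Score-Only Tests with Covariates

Let $u$ be the $30$-periodic function equal to $\chi(x)+\chi(x-10)-1/15$ on $[0,30)$. It has mean zero. We identify periodic functions with functions on the circle $\mathbb T=\mathbb R/30\mathbb Z$. The *window at $x$* is the function $y\mapsto u(x+y)$ on $[-1,1]$.

For small $\kappa>0$, define a periodic hazard $\lambda$ by
$$\frac1{\lambda(x)}=\int_0^\infty\exp\Big(-v+\kappa\int_x^{x+v}u\Big)dv=1+\kappa G(x)+O(\kappa^2),$$
where $G(x)=\int_0^\infty e^{-v}u(x+v)\,dv$. Differentiation gives $\lambda'/\lambda-\lambda=-1+\kappa u$. By (2.1), the hazard $\lambda(\cdot+x)$ has score $-1+\kappa u(\cdot+x)$. It also follows that $\lambda$ has mean $1$ on $\mathbb T$ and that $|\lambda-1|+|\lambda'|\lesssim\kappa$.

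**Lemma 9.** *There are finitely many open arcs $I_j$ covering $\mathbb T$, and shifts $y_j$, none depending on $\kappa$, with the following property. For $x\in I_j$, the windows at $x$ and $x+y_j$ coincide, and $|\lambda(x)-\lambda(x+y_j)|\gtrsim\kappa$ for all sufficiently small $\kappa$.*

*Proof.* By continuity, compactness and the expansion of $1/\lambda$, it is enough to find for each $x$ a shift $y$ such that $u(\cdot+y)=u$ on $[x-2,x+2]$ and $G(x+y)\ne G(x)$.

For $x\in[-3,4]$, take $y=10$. For $t\ge-5$,
$$u(t)-u(t+10)=\sum_{l\ge0}\{\chi(t-10-30l)-\chi(t-20-30l)\}.$$
This vanishes on $[-5,6]$ and has a positive integral against $e^{-t}$, so $G(x)>G(x+10)$. For $x\in[7,14]$, take $y=-10$.

For $x\in[4,7]\cup[14,27]$, we have $u=-1/15$ on $[x-2,x+2]$. On $[14,27]$ we have $G'=G+1/15>0$, so $G(14)\ne G(27)$. Hence one of $y=14-x$ and $y=27-x$ works. ∎

#### A.2.1 Proof of Theorem 6: lower bound

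Take $\lambda_0\equiv1$ and no censoring. For $\epsilon>0$, the divergence between the null and the alternative is $n(\epsilon-\log(1+\epsilon))\le n\epsilon^2/2$. By (K1), $\varepsilon^{\rm cov}_{n,q}\gtrsim n^{-1/2}$.

For the second term, let $\rho>0$. For small constants $\kappa_0$ and $\eta$, put
$$\kappa=\kappa_0N^{-\beta},\qquad\epsilon=\frac{\eta\rho\kappa}{\sqrt{1+q}}.$$

**The models.** Let $\Upsilon:\mathbb R^d\to[0,1]$ be smooth and supported in $(-1/2,1/2)^d$, with $\Upsilon(0)=1$. For phases $\Phi_1,\dots,\Phi_n\in\mathbb T$, define
$$\lambda_0(t\mid z)=1+\sum_i\Upsilon(N(z-z_i))\{\lambda(t+\Phi_i)-1\}.$$
The summands have disjoint supports in $z$, so the derivative and Hölder bounds in c) hold with a constant $\lesssim\kappa N^\beta=\kappa_0$. The tilt of $f_0(\cdot\mid z)$ is $U=\log\lambda_0-\int_0^t(\lambda_0-1)$. Since $\lambda$ has mean $1$, we have $|U|+|U'|\lesssim\kappa$. Thus c) holds if $\kappa_0$ is small.

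**Two phase densities.** Let $\pi_1$ be the probability density on $\mathbb T$ proportional to $\exp\{-(1+\epsilon)\int_0^x(\lambda-1)\}$. It is bounded above and below, and its derivative is bounded. Let $(\varphi_j)$ be a smooth partition of unity subordinate to the arcs of Lemma 9. Define
$$w_j(x)=\frac{\epsilon\,\varphi_j(x)\lambda(x)\pi_1(x)}{\lambda(x)-\lambda(x+y_j)},\qquad v(x)=\sum_j\{w_j(x)-w_j(x-y_j)\},\qquad\pi_0=\pi_1+v,$$
with $w_j=0$ outside $I_j$. Lemma 9 and $|\lambda'|\lesssim\kappa$ give
$$|v|+|v'|\lesssim\epsilon/\kappa=\eta\rho/\sqrt{1+q}. \tag{A.8}$$
Since $\int v=0$, the function $\pi_0$ is a positive probability density if $\eta$ is small.

Let $g(x)$ be any bounded measurable function of the window at $x$. Then $g(x+y_j)=g(x)$ on $I_j$. A change of variables gives
$$\int gv=0,\qquad\int gv'=0,\qquad\int g\lambda v=\sum_j\int gw_j\{\lambda-\lambda(\cdot+y_j)\}=\epsilon\int g\lambda\pi_1. \tag{A.9}$$

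**Two priors.** Put $\ell_0=\lambda$, $\ell_1=(1+\epsilon)\lambda$ and $\theta=1+\epsilon+\rho/2$. For $a\in\{0,1\}$, put
$$\gamma_a=\theta-\ell_a-\pi_a'/\pi_a.$$
Under prior $a$, the phases are independent with density $\pi_a$. Given the phases, subject $i$ has event hazard $\ell_a(t+\Phi_i)$ and censoring hazard $\gamma_a(t+\Phi_i)$.

We have $\gamma_1=\rho/2$ and $\gamma_0-\gamma_1=\epsilon\lambda+\pi_1'/\pi_1-\pi_0'/\pi_0$. By (A.8),
$$\frac{\pi_0}{\pi_1},\quad\frac{\ell_0}{\ell_1},\quad\frac{\gamma_0}{\gamma_1}\quad\text{are all equal to}\quad1+O\big(\eta/\sqrt{1+q}\big), \tag{A.10}$$
uniformly on $\mathbb T$. So d) holds if $\eta$ is small. Prior $0$ is supported on the null hypothesis, and prior $1$ on the alternative (4.1).

**Comparison.** Under prior $a$, the total hazard is $\theta-\pi_a'/\pi_a$. Hence
$$\mathbb P(T_i\ge t\mid\Phi_i)=e^{-\theta t}\,\pi_a(\Phi_i+t)/\pi_a(\Phi_i).$$
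Put $x_i=\Phi_i+T_i\in\mathbb T$. The triple $(T_i,x_i,\Delta_i)$ then has density
$$e^{-\theta t}\pi_a(x)\ell_a(x)\ \text{ on }\{\Delta=1\},\qquad e^{-\theta t}\pi_a(x)\gamma_a(x)\ \text{ on }\{\Delta=0\}. \tag{A.11}$$

The last identity in (A.9) says that $\int g\pi_0\ell_0=\int g\pi_1\ell_1$. Since $\pi_a\gamma_a=\theta\pi_a-\pi_a'-\pi_a\ell_a$, the first two identities then give $\int g\pi_0\gamma_0=\int g\pi_1\gamma_1$. So the record $O_i=(T_i,\Delta_i,\text{window at }x_i)$ has *exactly the same law* under the two priors. These records determine everything the test receives before it normalises.

Given the records, the $x_i$ are independent, and one normalisation reveals at most one of them. Because $O_i$ has the same law under both priors, the conditional likelihood ratio of $x_i$ given $O_i$ is the ratio of the densities (A.11). By (A.10), the conditional $\chi^2$-divergence is $\lesssim\eta^2/(1+q)$.

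By (K1), the divergence after $q$ normalisations is $\lesssim\eta^2$. For small $\eta$, no test separates at $\epsilon\asymp\rho n^{-\beta/d}(1+q)^{-1/2}$. ∎

#### A.2.2 Proof of Theorem 6: upper bound

Put $g_i(t)=\mathbb E[\psi_i(X_i)\mid X_i>t]$. Under (4.1), the true score of subject $i$ is $s_0(\cdot\mid z_i)-\epsilon\lambda_i$. Integration by parts gives
$$g_i=-\omega\lambda_i+\epsilon h_i,\qquad h_i(t)=\mathbb E[(\omega\lambda_i)(X_i)\mid X_i>t]-(\omega\lambda_i)(t). \tag{A.12}$$
These functions are bounded and vanish for $t\ge t_0$, and $h_i(0)\gtrsim1$. Also $\|h_i-h_j\|_\infty\lesssim\|\lambda_i-\lambda_j\|_\infty$, since the conditional mean in (A.12) equals
$$(1+\epsilon)\int_t^{t_0}\omega\lambda_i^2\,e^{-(1+\epsilon)\int_t^v\lambda_i}dv\qquad(t\le t_0).$$

**Lemma 10.** *Let $\zeta_i=\Delta_i\psi_i(T_i)+(1-\Delta_i)R_i(g)$. Then $\mathbb E\sum_iW_i\zeta_i=\sum_{i\in\mathcal J}g_i(0)$.*

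*Proof.* On each line, define $\Psi_i=\zeta_i+\sum_{j>i}a_{ij}\Psi_j$ from right to left. Expanding both recursions shows that $\sum_iW_i\zeta_i=\sum_{i\in\mathcal J}\Psi_i$. Let $\mathcal G_t$ be the observed history of all subjects up to and including time $t$. We show by downward induction on $i$ that, for all $t\ge0$,
$$\mathbb E[\Psi_i\mid\mathcal G_t]=g_i(t)\quad\text{on }\{T_i>t\}.$$
Taking $t=0$ then proves the lemma.

Let $a_{ij}(y)$ be the coefficients that result if $i$ is censored at time $y$, and put $\Gamma_i(y)=\sum_{j>i}a_{ij}(y)\{\Psi_j-g_j(y)\}$. Then
$$\Psi_i=\Delta_i\psi_i(T_i)+(1-\Delta_i)g_i(T_i)+(1-\Delta_i)\Gamma_i(T_i).$$

The coefficient $a_{ij}(y)$ is $\mathcal G_y$-measurable and vanishes unless $T_j>y$. By induction, $\mathbb E[\Gamma_i(y)\mid\mathcal G_t]=0$ for $y\ge t$. Moreover, $\Gamma_i(y)$ depends only on subjects $j>i$, who are independent of subject $i$. So the last term has conditional mean zero on $\{T_i>t\}$.

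Given $X_i>t$ and $C_i=y>t$, the first two terms have mean
$$\mathbb E[\psi_i(X_i)\mathbb 1\{X_i\le y\}+g_i(y)\mathbb 1\{X_i>y\}\mid X_i>t]=g_i(t).\qquad∎$$

The signed weights can grow exponentially along a chain of censored subjects. The next lemma shows that such chains are short. Write $\Xi_i=W_i\{\Delta_i\psi_i(T_i)-\mathbb 1\{i\in\mathcal C\}R_i(\omega\lambda)\}$.

**Lemma 11.** *If $t_0$ is small enough, there are positive integer random variables $L_i$ with the following properties.*

*i) $L_i$ is independent of subject $i$, and $\mathbb E(4\cdot64^k)^{L_i}\lesssim1$.*

*ii) $|W_i|\le2^{kL_i}$. For $i\in\mathcal C$,*
$$|W_iR_i(\omega\lambda)|\lesssim8^{kL_i}N^{-\beta},\qquad|W_iR_i(h)|\lesssim8^{kL_i}N^{-\min\{\beta,1\}}.$$

*iii) $\Xi_i\mathbb 1\{L_i\le l\}$ depends only on the subjects on the line of $i$ within distance $l$ of $i$.*

*Proof.* If $k=0$, all $a_{ij}$ vanish and $L_i=1$ works. Let $k\ge1$. Call subject $j$ *late* if $T_j>t_0$. Call an interval of the line *$i$-open* if it contains $i$ and has no $k$ consecutive members that are all late and all different from $i$. The union of two $i$-open intervals is $i$-open. Let $L_i$ be the size of the largest one. It does not depend on subject $i$.

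*i)* A subject fails to be late with probability at most $p_0=(2e^{2B}+1)t_0$. At most $l$ intervals of size $l$ contain $i$. Each has at least $\lfloor l/k\rfloor-1$ disjoint blocks of size $k$ that avoid $i$. If the interval is $i$-open, each of these blocks contains a subject who is not late. Hence, for $kp_0<1$,
$$\mathbb P(L_i\ge l)\le l\,(kp_0)^{\lfloor l/k\rfloor-1}.$$
Choose $t_0$ so that $4\cdot64^k(kp_0)^{1/k}\le1/2$.

*ii)* If $j$ and $l$ are distinct heirs of $i$, then $|i-l|/|j-l|\le1+j-i$. So $|a_{ij}|\le2^{(k-1)(j-i)}$. If $a_{ij}\ne0$, then $i$ is not late, and fewer than $k$ late subjects lie strictly between $i$ and $j$.

The weight $W_i$ is a sum of products of coefficients along chains $i_0<\dots<i_m=i$ with $i_0\in\mathcal J$ and $m\ge0$. If such a product is nonzero, then $[i_0,i]$ is $i$-open, so $i-i_0<L_i$. At most $2^{i-i_0}$ chains join $i_0$ to $i$. Therefore $|W_i|\le\sum_{0\le l<L_i}2^{kl}\le2^{kL_i}$.

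Suppose that $i\in\mathcal C$ has heirs. Each heir $j$ satisfies $j-i\le L_i$, because $[i,j-1]$ is $i$-open. The coefficients reproduce polynomials of degree less than $k$. By Taylor's theorem and c),
$$|R_i(\omega\lambda)|\lesssim2^{(k-1)L_i}(L_i/N)^\beta\le4^{kL_i}N^{-\beta}.$$

Suppose instead that $i\in\mathcal C$ has no heirs and $W_i\ne0$. Then $[i_0,N]$ is $i$-open for some $i_0\le N/2$, so $L_i\ge N/2$. The same bound follows from $|R_i(\omega\lambda)|\lesssim1$.

The argument for $h$ is the same with exponent $\min\{\beta,1\}$. It uses $\sum_ja_{ij}=1$ when there are heirs, together with $\|h_i-h_j\|_\infty\lesssim(|i-j|/N)^{\min\{\beta,1\}}$.

*iii)* The subjects within distance $l$ of $i$ determine whether $L_i\le l$. On that event they also determine the largest $i$-open interval $[i_-,i_+]$. All chains contributing to $W_i$ lie in $[i_-,i]$. If $i_+<N$, the $k$ subjects ending at $i_+ +1$ are late and lie to the right of $i$. In every case, therefore, the heirs of the subjects in $[i_-,i]$ are determined by the subjects in $[i_-,\min\{i_+ +1,N\}]$. These are all within distance $l$ of $i$. ∎

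We now finish the proof. Let $V=n^{-1}\sum_i\Xi_i$. The statistic in step 4 is $|V+Q-\hat Q|$.

**Mean.** By Lemma 10 and (A.12),
$$\mathbb EV=\frac\epsilon n\Big\{\sum_{i\in\mathcal J}h_i(0)-\mathbb E\sum_{i\in\mathcal C}W_iR_i(h)\Big\}.$$
This is zero under the null. Note that $|\mathcal J|\ge n/3$.

If $\beta>0$, the first sum is $\gtrsim n$, while the second is $O(nN^{-\min\{\beta,1\}})$ by Lemma 11. If $\beta=0$, conditioning on $C_i$ gives
$$h_i(0)=\mathbb E(\omega\lambda_i)(T_i)+\mathbb E[(1-\Delta_i)h_i(T_i)],$$
so the braces equal $\sum_{i\in\mathcal J}\mathbb E(\omega\lambda_i)(T_i)\gtrsim n$. In both cases $|\mathbb EV|\gtrsim|\epsilon|$ once $N$ exceeds a constant. For smaller $N$ the upper bound is trivial, since $\varepsilon^{\rm cov}_{n,q}\le1/2$.

**Variance.** By Lemma 11, $|\Xi_i|\lesssim8^{kL_i}$. Hence $\mathbb E\Xi_i^2\lesssim1$ and $\mathbb E[\Xi_i^2\mathbb 1\{L_i>l\}]\lesssim4^{-l}$. If $i$ and $j$ lie on the same line and $|i-j|>2l$, the truncated variables in iii) are independent. Cauchy–Schwarz then gives $|\operatorname{Cov}(\Xi_i,\Xi_j)|\lesssim2^{-|i-j|/2}$. Different lines are independent, so $\operatorname{Var}V\lesssim1/n$.

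**Subsampling.** The variance of a sample mean when $q'\ge1$, and Cauchy–Schwarz when $q'=0$, give
$$\mathbb E[(\hat Q-Q)^2\mid\text{data}]\le\frac{|\mathcal C|}{n^2\max\{1,q'\}}\sum_{i\in\mathcal C}\{W_iR_i(\omega\lambda)\}^2.$$
By d), $\mathbb P(i\in\mathcal C)\le\rho$, so $\mathbb E|\mathcal C|\le\rho n$. Since $L_i$ is independent of subject $i$, Lemma 11 shows that the last sum has mean $\lesssim\rho nN^{-2\beta}$. Taking square roots and applying Cauchy–Schwarz,
$$\mathbb E|\hat Q-Q|\lesssim\rho N^{-\beta}(1+q)^{-1/2}.$$

Altogether,
$$\mathbb E\big|V+Q-\hat Q-\mathbb EV\big|\lesssim n^{-1/2}+\rho n^{-\beta/d}(1+q)^{-1/2}.$$
By Markov's inequality, the test has level $\alpha$ if its threshold constant is large. It has power at least $1-\alpha$ when $|\epsilon|$ is at least a sufficiently large multiple of the same rate. ∎

#### A.2.3 Proof of Corollary 7

Part i) restates Theorem 6. For ii), take $\beta=q=0$ in Section A.2.1, so that $\epsilon=\eta\kappa_0\rho$. The input of the test has the same law under the two priors. Its average power under prior $1$ therefore equals its average type I error under prior $0$, which is at most $\alpha$. Some choice of phases thus gives power at most $\alpha$, and under prior $1$ the censoring hazard is $\gamma_1=\rho/2$. ∎

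## B Known Results

**(K1)** Suppose that $O$ has the same law under $P$ and $Q$, and that finitely many variables $Z_j$ are conditionally independent given $O$ under both. A randomised procedure sees $O$ and then reveals some of the $Z_j$ adaptively. By the chain rule, the Kullback–Leibler divergence between the two laws of its transcript is
$$\mathbb E_P\sum_{j\text{ revealed}}\mathrm{KL}(P_{Z_j\mid O}\,\|\,Q_{Z_j\mid O}).$$
Moreover, $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. A test with both errors at most $\alpha$ requires $\mathrm{TV}\ge1-2\alpha$. For these inequalities, see Tsybakov [2009, Chapter 2].

**(K2)** For any random time $T$ with $S_T(t)=\mathbb P(T\ge t)$, there is a uniform variable $V$, on an enlarged probability space, such that $S_T(T+)\le V\le S_T(T)$. If $G_n$ is the empirical distribution function of $n$ independent uniform variables, then $\mathbb P(\sup_{v>0}G_n(v)/v>1/\gamma)\le\gamma$ for $0<\gamma<1$ [Daniels, 1945]. Hence, with probability at least $1-\gamma$, the number at risk among $n$ independent copies of $T$ is at most $nS_T(t)/\gamma$ for all $t$.

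**(K3)** If $Y\sim\mathrm{Binomial}(n,p)$ with $p>0$, then $\mathbb E(1+Y)^{-1}\le1/((n+1)p)$.
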